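# On the Linear Lifespan of Wide Networks in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks are thought to resist forgetting because they train lazily. The theory behind this view fixes the number of tasks $T$ while the width $W$ grows. We let the two grow together, for a network that learns one task and then faces a stream of relabelings of another dataset. At every depth, we prove that lazy training lasts $\tilde\Theta(W)$ tasks. During this time, forgetting equals its kernel prediction up to $\tilde O(W^{-1/2}+T/W)$, and fitting random tasks implicitly performs gradient descent on a log-determinant of the tangent kernel. For one hidden layer, we find the exact limit in which $T/W$ is constant. It gives the kernel, the loss on new tasks and the memory of the old task as deterministic functions of $T/W$. From this limit we prove kernel collapse and loss of plasticity, starting from random initialization. For smooth leaky activations and linearly independent inputs, the old task is erased completely, even when kernel theory predicts no forgetting at all.

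## 1 Introduction

A network trained on a long sequence of tasks can fail in two ways. It can lose what it learned, which is *catastrophic forgetting*. It can also lose the ability to learn, which is *loss of plasticity* (Dohare et al., 2024). Since wider networks often forget less (Mirzadeh et al., 2022), a central question is whether scale alone can prevent these failures.

Guha and Lakshman (2024) argued that width has diminishing returns. They bound forgetting by $TW^{-\beta}$ times a product of weight norms, assuming that each task moves the weights by a relative distance $O(W^{-\beta})$. They leave open both this assumption and the exact value of the error. An upper bound also cannot tell us whether a wide network ever fails.

We show that it does fail, and we determine when and how. To first order, each task moves a neuron by $W^{-1/2}$, and these moves cancel when the outputs return to earlier values. Each task also leaves a residue of order $1/W$ that does not cancel. After order $W$ tasks, the residues have rebuilt the network. This effect is absent from every linearized model and from every infinite-width limit taken at fixed $T$.

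**Contributions.**

1. At any depth, we prove that lazy training lasts between $W/\operatorname{polylog}W$ and $O(W)$ tasks. In our setting, this proves the distance assumption of Guha and Lakshman with $\beta=1/2$, up to logarithms. It also gives a formula for forgetting.
2. We identify the mechanism. Fitting random tasks to convergence performs gradient descent on $\log\det K-\log\det(2I-\eta K)$, where $K$ is the tangent kernel and $\eta$ is the step size.
3. For one hidden layer, we derive the limit $T/W\to\tau$, including the exact forgetting curve, with error $\tilde O(W^{-1/2})$.
4. We prove that this limit loses its plasticity, on arbitrary nondegenerate inputs for sharp smooth versions of ReLU. For leaky activations and independent inputs, we prove complete forgetting and finite-time rank collapse.

## 2 Related Works

### 2.1 Continual Learning

Bennani et al. (2020), Doan et al. (2021) and Evron et al. (2022) analyze forgetting with fixed features. Taheri et al. (2025) bound forgetting for sufficiently wide networks on structured tasks. Schliserman et al. (2026) study homogeneous networks through sequential projections. Graldi et al. (2025) derive infinite-width dynamics for a fixed number of tasks and find that width helps by increasing laziness. Kim and Ghasemi (2026) show that linearized networks lose no plasticity as $W\to\infty$ at fixed $T$. Our results show that the picture changes when $T\asymp W$.

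Repeated random relabeling of fixed inputs is a standard test of plasticity (Lyle et al., 2023). Lyle et al. (2024) and He et al. (2025) connect loss of plasticity to degenerate kernel and Hessian spectra. Joudaki et al. (2026) prove that gradient descent cannot leave certain degenerate manifolds once it is on them. Luo et al. (2026) observe a slow phase of forgetting driven by update noise. To our knowledge, no earlier work proves that wide nonlinear networks reach collapse from random initialization, or determines how many tasks this takes.

### 2.2 Wide Networks

Lazy training was described by Jacot et al. (2018) and Chizat et al. (2019). Boix-Adserà and Littwin (2023) determine how long it lasts under gradient flow on a single loss. Wasserstein flows for two-layer networks appear in Chizat and Bach (2018) and Mei et al. (2018). There the scaling is different and the energy is the training loss.

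The closest mechanism is the implicit bias of label noise (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022), which was analyzed for a fixed model with small steps or small noise. With one step per task, our potential is the regularizer of Damian et al., up to scale. Zhang et al. (2026) show that label noise drives two-layer *linear* networks out of the lazy regime.

Our change of variables follows the classical method of averaging. Our bookkeeping for deep networks adapts the vector expressions of Huang and Yau (2020) and Yang (2020).

## 3 Preliminary

### 3.1 Notation

The network has $L\ge1$ hidden layers of width $W$:
$$h^1=A_1x,\qquad h^l=W^{-1/2}A_l\,\sigma(h^{l-1}),\qquad f_x(\theta)=W^{-1/2}a\cdot\sigma(h^L).$$
All of $\theta=(A_1,\dots,A_L,a)$ is trained. The activation is real analytic, and each of its derivatives of order at least one is bounded. Examples are tanh, softplus, GELU and SiLU. The initial parameter $u$ has independent entries, uniform on $[-\sqrt3,\sqrt3]$.

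We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The tangent kernel is $K_\theta(x,x')=\nabla f_x\cdot\nabla f_{x'}$. Only $W$ and the number of tasks grow. The symbol $\tilde O$ hides a fixed power of $\log W$, and *with high probability* means with probability tending to one.

### 3.2 Problem Setup

The *old task* has inputs $X^\circ$ and labels $y^\circ$. Tasks $t=1,2,\dots$ have inputs $X=(x_1,\dots,x_n)$ and label vectors $y_t$. All labels lie in $[-1,1]$ and are chosen independently of $u$. The stream is *random* if the $y_t$ are i.i.d. with any mean and with covariance $\varsigma^2I$, where $\varsigma>0$.

We evaluate the network on a fixed finite set $\mathcal X\subset\mathbb R^d$ containing $X$, $X^\circ$ and any test inputs. Let $F(\theta)\in\mathbb R^n$ be the outputs on $X$, let $J$ be their Jacobian, and let $K=JJ^\top$. The part of $K$ contributed by $A_1,\dots,A_L$ is $K^{\rm hid}$.

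### 3.3 Training Setup

We use gradient descent on half the squared error, with constant step size $\eta$. Training the old task to convergence gives $\theta_0$. Task $t$ then receives $m\in\{1,2,\dots,\infty\}$ steps and gives $\theta_t$. The *training path* joins consecutive iterates by line segments. Our standing assumption concerns only the initialization.

**Assumption 1.** There is $\kappa>0$ such that, with high probability, $K^{\rm hid}(u)\succeq\kappa I$ and the spectra of $K(u)$ and $K_u(X^\circ,X^\circ)$ lie in $[\kappa,2/\eta-\kappa]$.

This is the usual requirement of a nondegenerate kernel and a stable step size.

For $0<\lambda<2/\eta$, define
$$Q(\lambda)=(1-\eta\lambda)^m,\qquad \psi'(\lambda)=\frac{\eta\varsigma^2\,(1-Q(\lambda))}{2\lambda(2-\eta\lambda)},\qquad \mathcal L(K)=\frac1n\operatorname{tr}\frac{2Q(K)^2}{I+Q(K)}.$$
For finite $m$ we set $\psi(0)=0$. For $m=\infty$ we have $Q=0$, and we take
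$$\psi(\lambda)=\frac{\eta\varsigma^2}{4}\log\frac{\lambda}{2-\eta\lambda}.$$

## 4 Theoretical Analysis

We state the theorems and then sketch the argument. Complete proofs are in the appendix.

### 4.1 Main Theorems

**Theorem 1 (Lifespan at any depth).** *There is a constant $k$ such that, for each label sequence, the following hold with high probability for all $1\le T\le W/\log^kW$.*

*(a) We have $|\theta_T-\theta_{T-1}|=O(\log W)$. Along the training path up to $\theta_T$,*
$$\|J(\theta)-J(u)\|=\tilde O(W^{-1/2}+T/W)=o(1).$$

*(b) For every $x\in\mathcal X$,*
$$f_x(\theta_T)-f_x(\theta_0)=K_u(x,X)K(u)^{-1}\big(F(\theta_T)-F(\theta_0)\big)+\tilde O(W^{-1/2}+T/W).$$

*(c) For a random stream, with high probability over the labels as well,*
$$\theta_T=\theta_0-\sum_{t<T}\nabla_\theta\operatorname{tr}\psi(K(\theta_t))+\tilde O(1).$$

*Conversely, for every $\gamma>0$ there are $C,\delta>0$ such that the following holds with high probability.*

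*(d) If $T\ge CW$ and $\sum_{t=2}^T|y_t-y_{t-1}|^2\ge\gamma T$, then $\|J(\theta)-J(\theta_0)\|>\delta$ somewhere on the training path up to $\theta_T$.*

Each layer has operator norm of order $\sqrt W$, so (a) gives a relative movement of $\tilde O(W^{-1/2})$ per task. Part (b) explains diminishing returns: width shrinks the error term but leaves the kernel term in place. In (c), the sum has size at least of order $T/\sqrt W$, so it dominates the error once $T$ exceeds $\sqrt W\operatorname{polylog}W$.

We next follow the network beyond its lazy lifespan. Let $L=1$. A neuron $\omega=(a,w)$ computes $\varphi_x(\omega)=a\,\sigma(w\cdot x)$. Let $\mathsf J(\omega)$ and $\mathsf J^\circ(\omega)$ be the matrices with rows $\nabla\varphi_x(\omega)$, for $x\in X$ and $x\in X^\circ$ respectively. Draw $\omega_0$ from the initial distribution and solve
$$\dot\omega_\tau=-\nabla U_\tau(\omega_\tau),\qquad U_\tau=\operatorname{tr}\big(\psi'(\bar K_\tau)\,\mathsf J\mathsf J^\top\big),\qquad \bar K_\tau=\mathbb E\big[\mathsf J\mathsf J^\top(\omega_\tau)\big].\tag{1}$$
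This is the Wasserstein gradient flow of $\operatorname{tr}\psi(\bar K)$. Let $[0,\tau_*)$ be the maximal interval on which it exists with the spectrum of $\bar K_\tau$ in $(0,2/\eta)$. We define $\bar K_\tau(x,x')$ and $\bar K^{\rm hid}_\tau$ by the corresponding expectations.

A change $e$ in the old labels leaves a trace $\xi_\tau$ in each neuron. It obeys the linear equation
$$\dot\xi_\tau=-\nabla^2U_\tau(\omega_\tau)\,\xi_\tau+\mathsf J(\omega_\tau)^\top\dot\Lambda_\tau,\qquad \xi_0=\mathsf J^\circ(\omega_0)^\top\bar K_0(X^\circ,X^\circ)^{-1}e+\mathsf J(\omega_0)^\top\Lambda_0.\tag{2}$$
The deterministic vector $\Lambda_\tau\in\mathbb R^n$ is fixed by the constraint $\mathbb E[\mathsf J(\omega_\tau)\xi_\tau]=0$. We define the *retention* $R_\tau$ by
$$R_\tau(x)\,e=\mathbb E[\nabla\varphi_x(\omega_\tau)\cdot\xi_\tau].$$

**Theorem 2 (The proportional limit).** *Let $L=1$, let the stream be random, and fix $\bar\tau<\tau_*$. With high probability, the following hold for all $\tau=T/W\le\bar\tau$.*

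*(a) Every neuron of $\theta_T$ is within $\tilde O(W^{-1/2})$ of the solution of (1) started at its initial value. Moreover, $K(\theta_T)=\bar K_\tau+\tilde O(W^{-1/2})$.*

*(b) The losses at the ends of the tasks satisfy*
$$\frac1W\sum_{t=1}^T\frac{|F(\theta_t)-y_t|^2}{n\varsigma^2}=\int_0^\tau\mathcal L(\bar K_s)\,ds+\tilde O(W^{-1/2}).$$

*(c) Let $\theta'_T$ come from the same initialization and stream, but with another fixed vector of old labels $y^{\circ\prime}$. If $T\ge\log^2W$, then for every $x\in\mathcal X$,*
$$f_x(\theta_T)-f_x(\theta'_T)=R_\tau(x)\,(y^\circ-y^{\circ\prime})+\tilde O(W^{-1/2}).$$

The normalization in (b) makes $\mathcal L=1$ the loss of always predicting the mean label. In (c), $R_\tau(X^\circ)=I$ means that the old labels are fully retained, and $R_\tau=0$ means that they no longer affect the predictions. Fixed-kernel theory predicts that retention stays forever at
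$$R_0(x)=\big[\bar K_0(x,X^\circ)-\bar K_0(x,X)\bar K_0^{-1}\bar K_0(X,X^\circ)\big]\bar K_0(X^\circ,X^\circ)^{-1}.$$

Call training *stable* if $m<\infty$ and $\operatorname{tr}\psi(\bar K_0)<\psi(2/\eta)$. This is automatic for odd $m$, where $\psi(2/\eta)=\infty$. For even $m$ we have $\psi(2/\eta)=\eta\varsigma^2(1+\frac13+\dots+\frac1{m-1})$, so it holds for large $m$ with $m\eta$ fixed.

**Theorem 3 (Collapse).** *The limit has the following properties.*

*(a) For every activation, each $|a_\tau|$ is nonincreasing, and*
$$\int_0^{\tau_*}\operatorname{tr}\bar K^{\rm hid}_\tau\,d\tau\le\frac1{\eta^2\varsigma^2}.$$
*If training is stable, then $\tau_*=\infty$.*

*(b) Let $\rho=\sup_z|z\sigma'(z)-\sigma(z)|$. If training is stable, $z\sigma''(z)$ is bounded and $n\eta\rho^2\le\frac12$, then*
$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\mathcal L(\bar K_s)\,ds\ \ge\ 1-6m\eta\rho^2.$$

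*Suppose now that $\inf\sigma'>0$ and that $x_1,\dots,x_n$ are linearly independent.*

*(c) If training is stable, there are $C,c>0$ such that $\|\bar K_\tau\|+|R_\tau(x)|\le Ce^{-c\tau}$ for every $x\in\mathcal X$.*

*(d) If $m=\infty$, then $\tau_*<\infty$ and $\liminf_{\tau\uparrow\tau_*}\det\bar K_\tau=0$.*

Two examples show what these statements mean for finite networks.

**Loss of plasticity.** Take $\sigma(z)=b^{-1}\log(1+e^{bz})$, for which $\rho=(\log 2)/b$. Take any nonzero, pairwise nonparallel inputs. As $b\to\infty$, the initial kernels tend to those of ReLU, which are positive definite by the argument of Du et al. (2019). Given $\delta>0$, choose a small $\eta$, then a large odd $m$, then a large $b$. For all large widths, the early tasks are learned to average relative loss below $\delta$. Yet the average over the first $CW$ tasks exceeds $1-\delta$, for a constant $C$ independent of $W$.

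**Complete forgetting.** Take $\sigma(z)=z+\tanh z$ and linearly independent inputs, with $X^\circ$ and $X$ supported on disjoint coordinates. Then $\bar K_0(X^\circ,X)=0$, so kernel theory predicts that the old task is never forgotten. In fact, under stable training, $R_\tau(X^\circ)$ falls from $I$ to $0$ exponentially in $T/W$.

### 4.2 Proof Sketch

#### 4.2.1 Removing the Fast Motion

Define
$$p(\theta)=K^{-1}F,\qquad z(\theta)=\theta-J^\top p.\tag{3}$$
The point $z$ is obtained by undoing, to first order, the displacement that produces the current outputs. A task moves $\theta$ by order one, but it moves $z$ by only $\tilde O(W^{-1/2})$. Averaged over the labels, the main part of this move is $-\nabla\operatorname{tr}\psi(K)$.

#### 4.2.2 Controlling Deep Networks

The expansion requires that no neuron carry an unusually large forward or backward signal. As long as this holds, runs from nearby initializations stay close. Concentration of measure and the permutation symmetry of neurons then show that it still holds after the next task. The sign symmetry of the output layer removes a term that would otherwise cause forgetting of order $T/\sqrt W$.

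#### 4.2.3 Width as a Budget

While the Jacobian is nearly constant, each step lowers $|a|^2-F^\top K^{-1}F$ by about the squared length of the hidden-layer update. This quantity starts at order $W$, which limits the lazy lifespan. For one hidden layer, the same budget holds neuron by neuron in (1), and it drives the collapse.

## 5 Discussion

In this setting, the benefit of width is measured by the ratio $T/W$. Doubling the width doubles the number of tasks before failure and leaves the limiting course of the failure unchanged. Forgetting and loss of plasticity come from one flow: the flow shrinks the kernel, and its linearization erases the memory.

**Limitations.** The later tasks share a fixed finite set of inputs, and our constants depend on that set and on the depth. We treat dense networks in the tangent-kernel scaling, with smooth activations, squared loss and full-batch gradient descent. For $L\ge2$, a polylogarithmic gap remains in the lifespan, and we do not describe the dynamics after it ends. Theorem 3 takes $W\to\infty$ before $\tau\to\infty$. We report no experiments.

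# Appendix

Throughout, $\varepsilon=W^{-1/2}$, $\ell=\log W$, and $W$ is large.

## A The Effect of One Task

Define
$$V_{xx'}=\nabla^2f_{x'}\nabla f_x,\qquad V[M]=\sum_{i,k}M_{ik}V_{x_ix_k}.$$
The chain rule gives $\nabla\operatorname{tr}\psi(K)=V[2\psi'(K)]$. Let $\chi(\theta)$ be the array of numbers $\nabla f_x\cdot V_{x'x''}$, with all indices in $\mathcal X$.

Fix a norm $\|\cdot\|_*\ge|\cdot|$ on parameters, constants $C_0,\kappa_0>0$, and $1\le B\le\ell^{O(1)}$. Call $\theta$ **regular** if the spectrum of $K(\theta)$ lies in $[\kappa_0,2/\eta-\kappa_0]$ and the following hold, in the norm $\|\cdot\|_*$, on the ball of radius $\ell^2$ about $\theta$:

- each $\nabla f_x$ is bounded by $C_0$ and is $B\varepsilon$-Lipschitz;
- each $V_{xx'}$ is $B\varepsilon^2$-Lipschitz.

On this ball, $V$ and $\chi$ are then $O(B\varepsilon)$. Also, $K$ is $O(B\varepsilon)$-Lipschitz and $\chi$ is $O(B^2\varepsilon^2)$-Lipschitz. Put $q=1-\eta\kappa_0/2$.

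The iterates in task $t$ are $\theta^{s+1}=\theta^s+J(\theta^s)^\top g^s$, where $g^s=\eta(y_t-F(\theta^s))$. With $p$ and $z$ as in (3), set
$$M_t=\sum_{s<m}g^s\,p(\theta^{s+1})^\top,\qquad N_t=\sum_{s<m}g^s(g^s)^\top.$$

**Lemma 4.** *Suppose $\theta_{t-1}$ is regular and $|F(\theta_{t-1})|=O(\ell)$. Evaluate $K,J,V,\chi$ at $\theta_{t-1}$.*

*(i) We have $|g^s|\le q^s|g^0|$ and $\sum_s|g^s-(I-\eta K)^sg^0|=\tilde O(\varepsilon)$. The path of task $t$ has $\|\cdot\|_*$-length $O(\ell)$.*

*(ii) There is a fixed bilinear map $\mathcal B$ such that, in $\|\cdot\|_*$,*
$$z(\theta_t)-z(\theta_{t-1})=-V[M_t]+J^\top K^{-1}\mathcal B\big(\chi,(M_t,N_t)\big)+\tilde O(\varepsilon^2).\tag{4}$$

*Proof.* While the path stays in the ball, $g^{s+1}=(I-\eta K+\tilde O(\varepsilon))g^s$. This gives the geometric decay. The path length is therefore $O(\ell)$, so the path never leaves the ball. Comparing with the unperturbed recursion completes (i).

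For (ii), consider one step $\theta^+=\theta+J^\top g$. For the moment, evaluate unmarked quantities at $\theta$ and marked ones at $\theta^+$. Put $D=g-(p^+-p)$. The definitions give two exact identities:
$$z^+-z=J^\top D-(J^+-J)^\top p^+,\qquad KD=(K^+-K)p^+-(F^+-F-Kg).\tag{5}$$
By regularity, for $0\le r\le1$,
$$\frac d{dr}\nabla f_{x_k}(\theta+rJ^\top g)=\sum_ig_i\,\nabla^2f_{x_k}(\theta+rJ^\top g)\nabla f_{x_i}(\theta)=\sum_ig_iV_{x_ix_k}(\theta_{t-1})+\tilde O(\varepsilon^2)|g|.$$
We integrate this relation. Up to errors $\tilde O(\varepsilon^2)|g|$, and with coefficients at $\theta_{t-1}$, we obtain
$$\begin{aligned}
(J^+-J)^\top p^+&=V[g\,p^{+\top}],\\
(F^+-F-Kg)_k&=\tfrac12\textstyle\sum_{i,l}g_ig_l\,\nabla f_{x_l}\cdot V_{x_ix_k},\\
(K^+-K)_{kl}&=\textstyle\sum_ig_i\,(\nabla f_{x_l}\cdot V_{x_ix_k}+\nabla f_{x_k}\cdot V_{x_ix_l}).
\end{aligned}$$
Substitute these into (5). Replacing $J^\top K^{-1}$ by its value at $\theta_{t-1}$ costs another $\tilde O(\varepsilon^2)|g|$. Summing over the steps proves (4). ∎

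We record three consequences. First, (i) gives
$$F(\theta_t)=y_t+Q(K)\big(F(\theta_{t-1})-y_t\big)+\tilde O(\varepsilon).\tag{6}$$
It also shows that, up to $\tilde O(\varepsilon)$, the matrices $M_t$ and $N_t$ are homogeneous quadratic forms in $(F(\theta_{t-1}),y_t)$ with coefficients Lipschitz in $K$.

Second, (i) applies to the old task, with $X^\circ$ in place of $X$. With high probability $|f_x(u)|\le\ell$ for all $x\in\mathcal X$, since $f_x(u)$ is centered with variance $O(1)$ given hidden layers of norm $O(\sqrt W)$. Hence $\|\theta_0-u\|_*$ and $|F(\theta_0)|$ are $O(\ell)$.

Third, $|F(\theta_t)|\le 2\sqrt n+q|F(\theta_{t-1})|$. As long as all earlier iterates are regular, this gives
$$|F(\theta_t)|=O(1+\ell q^t),\qquad \|M_t\|+\|N_t\|=O(1+\ell^2q^t),\qquad \|z(\theta_t)-\theta_t\|_*=O(\ell).\tag{7}$$

**Lemma 5.** *Let the stream be random and fix $C$. With high probability, for every $T\le CW$ such that $\theta_0,\dots,\theta_{T-1}$ are regular,*
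$$\sum_{t=1}^T\big[M_t-2\psi'(K(\theta_{t-1}))\big]=\tilde O(\sqrt W),\qquad \sum_{t=1}^T\Big[\frac{|F(\theta_t)-y_t|^2}{n\varsigma^2}-\mathcal L(K(\theta_{t-1}))\Big]=\tilde O(\sqrt W).$$

*Proof.* First take a fixed kernel $K$, write $Q=Q(K)$, and consider the stationary recursion $F_t=y_t+Q(F_{t-1}-y_t)$. The covariance of $F_t$ is $\varsigma^2(I-Q)(I+Q)^{-1}$. So $F_{t-1}-y_t$ is centered with covariance $2\varsigma^2(I+Q)^{-1}$. It follows that
$$\mathbb E|F_t-y_t|^2=n\varsigma^2\mathcal L(K),\qquad \mathbb EN_t=2\eta^2\varsigma^2(I+Q)^{-1}\sum_{s<m}(I-\eta K)^{2s}=4\psi'(K).$$
The vectors $g^s$ are centered, and all coefficient matrices are functions of $K$. Hence $\mathbb EM_t$ is a function of $K$ and is symmetric. In this linear model $p^+=p+g$, so
$$gp^{+\top}+p^+g^\top=p^+p^{+\top}-pp^\top+gg^\top.$$
Summing over a task and using stationarity gives $\mathbb EM_t=\frac12\mathbb EN_t=2\psi'(K)$.

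Now return to the network and put $h=\lceil\ell^2\rceil$. Over $h$ tasks, the kernel changes by $\tilde O(\varepsilon)$. For $t>h$, define $M'_t$ by running the linear model with kernel $K(\theta_{t-h})$, from output zero, on the labels $y_{t-h+1},\dots,y_t$. By (6) and Lemma 4(i), $M_t=M'_t+\tilde O(\varepsilon)$.

The matrix $M_t'$ is bounded. Its conditional mean given the history through task $t-h$ is $2\psi'(K(\theta_{t-h}))+O(q^h)$. Set $M'_t=0$ if that kernel is outside the spectral window. On each residue class modulo $h$, the conditionally centered $M'_t$ are bounded martingale differences. Azuma's inequality bounds all their partial sums by $\tilde O(\sqrt W)$. The approximation errors and the first $h$ tasks contribute $\tilde O(T\varepsilon+1)$. The loss is handled in the same way. ∎

## B Proof of Theorem 1

In this section $\|\cdot\|_*$ is the Euclidean norm and $\kappa_0=\kappa/2$.

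### B.1 A Sufficient Condition for Regularity

An *expression* is an $\mathbb R^W$-valued function of $\theta$ built from $a$ and the vectors $A_1x$, $x\in\mathcal X$, by finitely many of these operations:

- linear combinations with constant coefficients;
- multiplication by $\varepsilon A_l$ or $\varepsilon A_l^\top$, for $l\ge2$;
- entrywise application of $\sigma$ or of one of its derivatives;
- entrywise products;
- multiplication by a scalar $\varepsilon^2\,\pi\cdot\pi'$, where $\pi,\pi'$ are expressions.

A *field* is a parameter vector whose blocks are finite sums of terms $\varepsilon\pi$ for $a$, terms $\varepsilon\pi x^\top$ for $A_1$, and terms $\varepsilon^2\pi\pi'^\top$ for $A_l$ with $l\ge2$. Backpropagation shows that $\nabla f_x$ is a field.

The derivative of an expression along a field is $\varepsilon$ times an expression. This follows by induction from the product and chain rules. For example, differentiating the matrix in $\varepsilon A_l\pi''$ gives terms $\varepsilon(\varepsilon^2\pi'\cdot\pi'')\pi$. Hence $V_{xx'}$ is $\varepsilon$ times a field.

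List all expressions needed for the $\nabla f_x$ and $V_{xx'}$ as $\pi_1,\dots,\pi_N$, in order of construction. Fix $C_1$ so that, with high probability, all initial layers have operator norm at most $C_1\sqrt W$. Consider a point $\theta$ whose layers have norm at most $2C_1\sqrt W$.

We choose exponents $e_1,\dots,e_N$ recursively so that the following implication holds.

> $(\ast)$ If $\|\pi_i(\theta)\|_\infty\le\ell^{e_i+3}$ for all $i<r$, then on the ball of radius $\ell^2$ about $\theta$, the map $\pi_r$ is $\ell^{e_r}$-Lipschitz and $|\pi_r|\le\ell^{e_r}\sqrt W$.

Such an $e_r$ exists. The earlier expressions are $\tilde O(1)$-Lipschitz on the ball, so their entries are $\tilde O(1)$ throughout it. Each operation then gives a $\tilde O(1)$-Lipschitz map of size $\tilde O(\sqrt W)$. For matrix products, use $|\varepsilon(\Delta A_l)\pi|\le\varepsilon\|\Delta A_l\|_F|\pi|$. For the last operation, note that the scalar is $\tilde O(\varepsilon)$-Lipschitz.

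Call $\theta$ *delocalized* if $\|\pi_r(\theta)\|_\infty\le\ell^{e_r+3}$ for every $r$. Near such a point, the fields in question are $\tilde O(\varepsilon)$-Lipschitz. The layer norm bounds also give $|\nabla f_x|=O(1)$. Thus a delocalized point with the required layer norms and spectrum is regular, for some $B=\ell^{O(1)}$.

This $B$ is now fixed. We put $T_0=\lfloor W/\ell^k\rfloor$, with $k$ sufficiently large in terms of it.

### B.2 Regularity Persists

Let $\theta_t^\pm(u)$ be the run from $u$ with all labels, old and new, multiplied by $\pm1$. Put $\theta^\pm_{-1}(u)=u$. Let $\Omega_{-2}$ be the event on which Assumption 1, the initial layer norm bounds and the bounds $|f_x(u)|\le\ell$ hold. For $t\ge-1$, let
$$\Omega_t=\{u\in\Omega_{t-1}:\ \theta^+_t(u)\text{ and }\theta_t^-(u)\text{ are delocalized}\}.$$

**Step 1: displacement.** Let $0\le t\le T_0$ and $u\in\Omega_{t-1}$. By (4), each task that starts at a regular point moves $z$ by $\tilde O(\varepsilon)$. It therefore moves $\nabla f_x(z)$ by $\tilde O(\varepsilon^2)$. Using (7) at the two endpoints gives
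$$|\theta_t^\pm-u|=\tilde O(1+t\varepsilon),\qquad |\nabla f_x(\theta^\pm_t)-\nabla f_x(u)|=\tilde O(\varepsilon+t\varepsilon^2).\tag{8}$$
By the choice of $k$, these are $o(\sqrt W)$ and $o(1)$. So the layer norm and spectral bounds persist. By induction, all iterates before time $t$ are regular and (8) holds.

**Step 2: nearby runs stay close.** Let $u,u'\in\Omega_{t-1}$ with $|u-u'|\le\ell$. We claim that any two of the four runs $\theta^\pm(u),\theta^\pm(u')$ stay within $O(\ell)$ of each other through time $t$.

This holds at times $-1$ and $0$. Suppose two runs are within $\ell^2$ before time $s$. Their kernels then differ by $\tilde O(\varepsilon)$. By (6), their outputs agree up to the sign of the labels and an error $\tilde O(\varepsilon+q^s)$. Since $M_s$ and $N_s$ are quadratic, they agree up to $\tilde O(\varepsilon+q^s)$.

The coefficients of $(M_s,N_s)$ in (4) have size $\tilde O(\varepsilon)$ and are $\tilde O(\varepsilon^2)$-Lipschitz. So the two increments of $z$ differ by $\tilde O(\varepsilon^2+\varepsilon q^s)$. These differences sum to $o(1)$ over $T_0$ tasks. By (7), the runs are within $O(\ell)$ at time $s$, with a constant independent of $s$. This closes the induction.

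**Step 3: delocalization.** The law of $u$ is a Lipschitz image of a standard Gaussian. Gaussian concentration (Ledoux, 2001) therefore gives the following fact, for an absolute constant $c>0$. If $\mathbb P(G)\ge\frac14$, then $u$ is within $\ell$ of a point of $G$, except with probability $4e^{-c\ell^2}$.

Let $E_r$ be the set of $u\in\Omega_{t-1}$ for which both $\theta_t^\pm(u)$ satisfy the hypothesis of $(\ast)$. Suppose $\mathbb P(E_r)\ge\frac12$. Fix a sign, and let $Y_j(u)$ be coordinate $j$ of $\pi_r(\theta_t^\pm(u))$.

Apply one permutation to the neurons of all hidden layers. This preserves the law of $u$ and the set $E_r$, and it permutes the $Y_j$. So $(\ast)$ gives $\mathbb E[Y_j^2\mathbf 1_{E_r}]\le\ell^{2e_r}$. By Markov's inequality, the set
$$G=E_r\cap\{|Y_j|\le2\ell^{e_r}\}$$
has probability at least $\frac14$. If $u\in E_r$ is within $\ell$ of a point of $G$, then Step 2 and $(\ast)$ give
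$$|Y_j(u)|\le2\ell^{e_r}+\ell^{e_r+2}\le\ell^{e_r+3}.$$

We proceed through $r$ and $t$ in order, taking union bounds over coordinates and signs. The total probability lost is $O(W^2e^{-c\ell^2})$. Thus the condition $\mathbb P(E_r)\ge\frac12$ always holds, and $\mathbb P(\Omega_{T_0})\to1$. Part (a) now follows from (8) and Lemma 4(i).

### B.3 Forgetting and Drift

We first improve the bound on $\chi$. Let $S$ reverse the sign of $a$. Then $\chi(S\theta)=-\chi(\theta)$ and $\theta_t^+(Su)=S\theta^-_t(u)$.

Let $Y(u)$ be an entry of $\chi(\theta_t^+(u))$, and let $\Omega=\Omega_{T_0}\cap S\Omega_{T_0}$. Step 2 and the Lipschitz bound on $\chi$ give $Y(u)+Y(Su)=\tilde O(\varepsilon^2)$ on $\Omega$. Since $S$ preserves the law of $u$, each of the inequalities $Y\le\tilde O(\varepsilon^2)$ and $-Y\le\tilde O(\varepsilon^2)$ holds on at least half of $\Omega$.

Apply the concentration fact and Step 2 to both of these sets. A union bound shows that, with high probability,
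$$\chi(\theta_t)=\tilde O(\varepsilon^2)\qquad\text{for all }t\le T_0.\tag{9}$$

By (4) and (9), each task changes $f_x(z)$ by $\tilde O(\varepsilon^2)$. Moreover,
$$f_x(z(\theta_t))=f_x(\theta_t)-K_{\theta_t}(x,X)K(\theta_t)^{-1}F(\theta_t)+\tilde O(\varepsilon).$$
Compare $t=0$ with $t=T$, and use (8) to replace the kernels by their initial values. This proves (b).

Equations (4) and (9) also give
$$z(\theta_t)-z(\theta_{t-1})=-V(z(\theta_{t-1}))[M_t]+\tilde O(\varepsilon^2).$$
The sequence $V(z(\theta_t))$ has size $\tilde O(\varepsilon)$ and increments $\tilde O(\varepsilon^3)$. By Lemma 5 and summation by parts, replacing every $M_t$ by $2\psi'(K(\theta_{t-1}))$ costs $\tilde O(1)$ in total. Replacing $z(\theta_t)$ by $\theta_t$ throughout also costs $\tilde O(1)$. This proves (c).

To see the size of the drift, note that $K^{\rm hid}$ is quadratic in $a$, while the rest of $K$ does not depend on $a$. Thus $a\cdot\nabla_a\operatorname{tr}\psi(K)=2\operatorname{tr}(\psi'(K)K^{\rm hid})$ is bounded below by a positive constant. By (8), the same holds with the initial $a$ as the first factor. That vector has length $O(\sqrt W)$, so the sum in (c) has length at least of order $T/\sqrt W$.

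### B.4 The Lazy Regime Ends

Suppose that $\|J-J(\theta_0)\|\le\delta$ along the path through task $T$, and put $K=K(\theta_0)$. Each step satisfies $F^+=F+Kg+O(\delta|g|)$. For small $\delta$, the residuals decay geometrically within each task, and $|F(\theta_t)|=O(1+\ell q^t)$.

The output is linear in $a$, so
$$|a^+|^2-|a|^2=2g\cdot F+|a^+-a|^2.$$
In the same step, $F^\top K^{-1}F$ changes by $2g\cdot F+g^\top Kg+O(\delta|g|(|F|+|g|))$. Also,
$$g^\top Kg-|a^+-a|^2=g^\top K^{\rm hid}(\theta_0)g+O(\delta|g|^2).$$
Hence each step lowers $|a|^2-F^\top K^{-1}F$ by at least
$$\tfrac\kappa2|g|^2-O\big(\delta|g|(|F|+|g|)\big).$$

The error terms sum to $O(\delta(T+\ell^2))$. The vector $y_t-y_{t-1}$ is the last residual of task $t-1$ minus the first residual of task $t$. Since residuals decrease within a task, the first steps alone give $\sum|g|^2\ge\eta^2\gamma T/4$. Therefore the output layer of $\theta_T$ satisfies
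$$0\le|a|^2\le O(W)-\big(\kappa\eta^2\gamma/8-O(\delta)\big)T.$$
This is impossible if $\delta$ is small and $T\ge CW$ with $C$ large. This proves (d). ∎

## C Proof of Theorem 2

### C.1 The Limit Is Well Defined

View $X$ as the matrix with rows $x_i$. Write $P=\psi'(\bar K_\tau)$, $G=XX^\top$, $\boldsymbol\sigma=\sigma(Xw)$ and $\Sigma=\operatorname{diag}\sigma'(Xw)$. Then
$$U_\tau(a,w)=\boldsymbol\sigma^\top P\boldsymbol\sigma+a^2H(w),\qquad H=\operatorname{tr}(P\Sigma G\Sigma)\ge0.$$
Equation (1) becomes
$$\dot a=-2aH,\qquad \dot w=-2X^\top\Sigma P\boldsymbol\sigma-a^2\nabla H.\tag{10}$$

This is a locally Lipschitz ODE for the map $\omega_0\mapsto\omega_\tau$, in the space of continuous functions on the initial cube. Each $|a|$ is nonincreasing, and $|\dot w|\le C\|P\|(1+|w|)$. So the solution continues as long as the spectrum stays in a compact subset of $(0,2/\eta)$.

In (2), the constraint at time zero determines $\Lambda_0$. Differentiating the constraint expresses $\bar K_\tau\dot\Lambda_\tau$ as a bounded linear function of $\xi_\tau$. Hence (2) has a unique solution on $[0,\tau_*)$.

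Define $v[M]=\sum_{i,k}M_{ik}\nabla^2\varphi_{x_k}\nabla\varphi_{x_i}$. Then $\nabla U_\tau=v[2P]$, and block $j$ of $V[M]$ is $\varepsilon^2v[M](\omega_j)$. Under $S(a,w)=(-a,w)$,
$$\nabla\varphi_x(S\omega)=-S\nabla\varphi_x(\omega),\qquad v[M](S\omega)=S\,v[M](\omega).\tag{11}$$
So the flow commutes with $S$, and the law of $\omega_\tau$ is $S$-invariant.

### C.2 Neurons and Losses

Use the norm $\|\theta\|_*=\sqrt W\max_j|\omega_j|$. On the set where all neurons lie in a fixed ball, the derivative bounds in the definition of regularity hold with $B=O(1)$.

Let $\bar\theta_t$ consist of the solutions $\bar\omega_{j,t}$ of (1) at time $t/W$, started from the neurons of $u$. These are i.i.d. and bounded. By (11), $\nabla\varphi_x\cdot v[M]$ has mean zero. Hoeffding's inequality gives, with high probability and for all $t\le\bar\tau W$,
$$K(\bar\theta_t)=\bar K_{t/W}+O(\varepsilon\ell),\qquad \chi(\bar\theta_t)=O(\varepsilon^2\ell).$$

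Put $d_t=\|\theta_t-\bar\theta_t\|_*$, so that $d_0=O(\ell)$. As long as $d_t\le W^{1/4}$, the point $\theta_t$ is regular, with $\kappa_0$ depending on $\bar\tau$, and
$$\|K(\theta_t)-\bar K_{t/W}\|\le C\varepsilon(d_t+\ell),\qquad |\chi(\theta_t)|\le C\varepsilon^2(d_t+\ell).\tag{12}$$
The reference trajectory satisfies
$$\bar\theta_t-\bar\theta_{t-1}=-V(\bar\theta_{t-1})\big[2\psi'(\bar K_{(t-1)/W})\big]+O(\varepsilon^3).$$

Subtract this from (4) and sum over $t\le T$. The remainders total $\tilde O(1)$. There are four other contributions.

1. Replacing $V(\theta_{t-1})$ by $V(\bar\theta_{t-1})$ costs $C\varepsilon^2(1+\ell^2q^t)d_{t-1}$ per task, by (7).
2. Replacing $M_t$ by $2\psi'(K(\theta_{t-1}))$ then costs $\tilde O(1)$ in total. This follows from Lemma 5 and summation by parts, since $V(\bar\theta_t)$ has size and total variation $O(\varepsilon)$.
3. Replacing $K(\theta_{t-1})$ by $\bar K_{(t-1)/W}$ costs $C\varepsilon^2(d_{t-1}+\ell)$ per task, by (12).
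4. The term containing $\chi$ is at most $C\varepsilon^2(1+\ell^2q^t)(d_{t-1}+\ell)$, by (7) and (12).

Using (7) to pass from $z$ to $\theta$, we obtain
$$d_T\le\tilde O(1)+C\varepsilon^2\sum_{t=1}^T(1+\ell^2q^t)\,d_{t-1}.$$
The coefficients sum to $O(1)$, so Grönwall's inequality gives $d_T=\tilde O(1)$. The threshold $W^{1/4}$ is therefore never reached. This proves (a). Part (b) follows from (a) and Lemma 5.

### C.3 Retention

Write $\Delta$ for the difference between the two runs. By (a) and Lemma 4(i), neuron $j$ of each run is within $\tilde O(\varepsilon)$ of $\bar\omega_{j,t}$ throughout task $t$. By (6) and Lemma 4(i), during that task,
$$|\Delta p|+\sum_s|\Delta g^s|+\|\Delta M_t\|=\tilde O(\varepsilon+q^t).$$
By (12), $\chi=\tilde O(\varepsilon^2)$. The proof of Lemma 4 then shows that the vectors $D$ in (5) have total length $\tilde O(\varepsilon^2)$ per task.

**The linearized recursion.** Block $j$ of the first identity in (5) is exactly
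$$z_j^+-z_j=\varepsilon\,\mathsf J(\omega_j)^\top D-\varepsilon^2\sum_{i,k}g_ip_k^+\int_0^1\nabla^2\varphi_{x_k}\big(\omega_j+r\varepsilon\mathsf J(\omega_j)^\top g\big)\nabla\varphi_{x_i}(\omega_j)\,dr.$$
The integral is a smooth function of $(\omega_j,\varepsilon g)$. Put $\zeta_j=\Delta z_j/\varepsilon$. Then $\zeta_j=\tilde O(1)$, and by (3),
$$\Delta\omega_j/\varepsilon=\zeta_j+\mathsf J(\bar\omega_{j,t})^\top\Delta p+\tilde O(\varepsilon).\tag{13}$$

Subtract the exact identities for the two runs. This shows first that $\zeta_j$ varies by $\tilde O(\varepsilon^2+\varepsilon q^t)$ within task $t$. Expanding the difference of the integrals to first order and summing over the task then gives
$$\zeta_{j,t}-\zeta_{j,t-1}=-\varepsilon^2\,\nabla v[M_t]\,\zeta_{j,t-1}+\mathsf J^\top\nu_t-\varepsilon\,v[\Delta M_t]+\tilde O(\varepsilon^3+\varepsilon^2q^t).\tag{14}$$
Here $\nabla v$ is the Jacobian in $\omega$, and all coefficients are evaluated at $\bar\omega_{j,t}$. The vector $\nu_t=\sum_s\Delta D^s$ is $\tilde O(\varepsilon^2)$. Neither $\nu_t$ nor $\Delta M_t$ depends on $j$.

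Put $c^\circ=\bar K_0(X^\circ,X^\circ)^{-1}\Delta y^\circ$ and $\nu_0=-\Delta p(\theta_0)$. Lemma 4(i) for the old task, together with (13), gives
$$\zeta_{j,0}=\mathsf J^{\circ\top}c^\circ+\mathsf J^\top\nu_0+\tilde O(\varepsilon).$$

**Solving the recursion.** Let $\Pi_{\tau,s}$ be the solution operator of $\dot\xi=-\nabla^2U_\tau(\omega_\tau)\xi$, from time $s$ to time $\tau$, along a given neuron. Telescope $\Pi_{\tau,t/W}\zeta_{j,t}$ using (14). One resulting term is
$$-\varepsilon^2\sum_t\Pi_{\tau,t/W}\,\nabla v\big[M_t-2\psi'(\bar K_{t/W})\big]\zeta_{j,t-1}.$$
The bracketed matrices have partial sums $\tilde O(\sqrt W)$, by Lemma 5 and (a). The other factors have size and total variation $\tilde O(1)$. So this term is $\tilde O(\varepsilon)$, and
$$\zeta_{j,T}=\Pi_{\tau,0}\mathsf J^{\circ\top}c^\circ+\sum_{t=0}^T\Pi_{\tau,t/W}\mathsf J^\top\nu_t-\varepsilon\sum_{t=1}^T\Pi_{\tau,t/W}\,v[\Delta M_t]+\tilde O(\varepsilon).$$

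Pair this with $\nabla\varphi_x(\bar\omega_{j,T})$ and average over $j$. The coefficients of $c^\circ$, $\nu_t$ and $\varepsilon\Delta M_t$ are averages of bounded i.i.d. variables. By Hoeffding's inequality they are all within $O(\varepsilon\ell)$ of their means, simultaneously in $t$ and $T$. The quantities they multiply have total size $\tilde O(1)$. By (11), the coefficients of $\Delta M_t$ have mean zero.

Define
$$\Gamma_{\tau,s}(x,x')=\mathbb E\big[\nabla\varphi_x(\omega_\tau)\cdot\Pi_{\tau,s}\nabla\varphi_{x'}(\omega_s)\big],\qquad \hat\Lambda_s=\sum_{0\le t\le sW}\nu_t.$$
The kernel $\Gamma$ is continuously differentiable in $s$, and $\Gamma_{\tau,\tau}=\bar K_\tau$. Summation by parts and (13) give
$$\Delta f_x(\theta_T)=\mathcal G^x_\tau[\hat\Lambda]+\bar K_\tau(x,X)\,\Delta p(\theta_T)+\tilde O(\varepsilon),\tag{15}$$
where
$$\mathcal G_\tau^x[\Lambda]=\Gamma_{\tau,0}(x,X^\circ)c^\circ+\bar K_\tau(x,X)\Lambda_\tau-\int_0^\tau\partial_s\Gamma_{\tau,s}(x,X)\Lambda_s\,ds.$$

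**Identifying the multiplier.** Since $F=Kp$, we have $\Delta F=\bar K_\tau\Delta p+\tilde O(\varepsilon)$. So (15) gives $\mathcal G^x_\tau[\hat\Lambda]=\tilde O(\varepsilon)$ for $x\in X$.

Let $(\xi,\Lambda)$ solve (2) with $e=\Delta y^\circ$. Variation of constants gives $R_\tau(x)e=\mathcal G_\tau^x[\Lambda]$, and this vanishes for $x\in X$ by the constraint. Subtracting the two equations and inverting $\bar K_\tau$ yields
$$|\hat\Lambda_\tau-\Lambda_\tau|\le\tilde O(\varepsilon)+C\int_0^\tau|\hat\Lambda_s-\Lambda_s|\,ds.$$
This extends from $\tau=T/W$ to intermediate times because $\Lambda$ is Lipschitz. Grönwall's inequality gives $\hat\Lambda=\Lambda+\tilde O(\varepsilon)$. Finally, $\Delta p(\theta_T)=\tilde O(\varepsilon)$ for $T\ge\ell^2$, so (15) proves (c). ∎

## D Proof of Theorem 3

We use the notation of C.1. The definition of $\psi'$ gives
$$\psi'(\lambda)\ge\frac{\eta^2\varsigma^2}4,\qquad \lambda\psi'(\lambda)\ge\frac{\eta\varsigma^2}4\big(1-Q(\lambda)\big),\qquad \psi'(\lambda)\le\frac{m\eta^2\varsigma^2}2+\eta\lambda\psi'(\lambda).\tag{16}$$
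For the last bound, treat $\eta\lambda\le1$ and $\eta\lambda>1$ separately. The energy $\mathcal E_\tau=\operatorname{tr}\psi(\bar K_\tau)$ satisfies
$$\dot{\mathcal E}_\tau=-\mathbb E|\nabla U_\tau(\omega_\tau)|^2.\tag{17}$$

**Part (a).** By (10) and (16),
$$\frac d{d\tau}\mathbb Ea^2=-4\operatorname{tr}(P\bar K^{\rm hid})\le-\eta^2\varsigma^2\operatorname{tr}\bar K^{\rm hid}.$$
Since $\mathbb Ea_0^2=1$, the integral bound follows.

Suppose training is stable. The function $\psi$ is nonnegative and increasing, so (17) keeps $\lambda_{\max}(\bar K_\tau)$ uniformly below $2/\eta$. Hence $P$ is bounded.

If $\tau_*$ were finite, the flow map would extend to $\tau_*$ as a diffeomorphism onto its image, and $\bar K_{\tau_*}$ would be singular. A null vector $y$ would satisfy $\mathsf J(\omega)^\top y=0$ on the image of the initial cube, which contains an open set. By analyticity this would hold for every $\omega$, contradicting $\bar K_0\succ0$. Thus $\tau_*=\infty$.

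**Part (b).** Put $\mathbf e=\Sigma Xw-\boldsymbol\sigma$, so that $|\mathbf e|^2\le n\rho^2$. By (10),
$$\frac d{d\tau}|w|^2=-4(\boldsymbol\sigma+\mathbf e)^\top P\boldsymbol\sigma-2a^2\,w\cdot\nabla H.$$
The first term is at most $-2\boldsymbol\sigma^\top P\boldsymbol\sigma+2n\rho^2\|P\|$.

The function $H$ is a positive semidefinite quadratic form in $\sigma'(Xw)$ with bounded coefficients. Since $z\sigma''(z)$ is bounded, Cauchy–Schwarz gives $|w\cdot\nabla H|\le C\sqrt H$. Taking expectations,
$$\frac d{d\tau}\mathbb E|w|^2\le-2\operatorname{tr}\big(P(\bar K-\bar K^{\rm hid})\big)+2n\rho^2\|P\|+C\big(\operatorname{tr}\bar K^{\rm hid}\big)^{1/2}.$$

Average over $[0,\tau]$ and let $\tau\to\infty$. The left side has nonnegative lower limit, and the terms with $\bar K^{\rm hid}$ vanish by (a). By (16), $\|P\|\le m\eta^2\varsigma^2/2+\eta\operatorname{tr}(P\bar K)$. Using $n\eta\rho^2\le\frac12$, we obtain
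$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\operatorname{tr}(P\bar K)\,ds\le nm\eta^2\varsigma^2\rho^2.$$
By (16) again, the time average of $\frac1n\operatorname{tr}(I-Q(\bar K))$ has upper limit at most $4m\eta\rho^2$. The inequality $2Q^2/(1+Q)\ge1-\frac32(1-Q)$, valid for $Q>-1$, proves (b).

**A gradient inequality.** Assume from now on that $\inf\sigma'>0$ and $G\succ0$. Then
$$H\ge c\operatorname{tr}P,\qquad |\nabla H|\le C\operatorname{tr}P,\qquad |X^\top\Sigma P\boldsymbol\sigma|\ge c|P\boldsymbol\sigma|.$$
The first equation in (10) gives $|a|\operatorname{tr}P\le C|\nabla U|$. Since $|a|\le\sqrt3$, the second then gives $|P\boldsymbol\sigma|\le C|\nabla U|$. Also,
$$\operatorname{tr}(P^2\mathsf J\mathsf J^\top)\le|P\boldsymbol\sigma|^2+Ca^2(\operatorname{tr}P)^2.$$
Combining these bounds with (17),
$$\dot{\mathcal E}_\tau\le-c\operatorname{tr}(P^2\bar K_\tau).\tag{18}$$

**Part (c).** Under stability, $P$ lies between two positive multiples of $I$, and $\mathcal E_\tau$ is comparable to $\operatorname{tr}\bar K_\tau$. So (18) gives exponential decay of $\bar K_\tau$. In particular, $P\to\psi'(0)I$.

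By (10), $|a_\tau|\le Ce^{-c\tau}$ uniformly over neurons. For large $\tau$,
$$\frac d{d\tau}|\boldsymbol\sigma|^2=-4\boldsymbol\sigma^\top\Sigma G\Sigma P\boldsymbol\sigma+O(a^2|\boldsymbol\sigma|)\le-c|\boldsymbol\sigma|^2+Ca^4.$$
Thus $\boldsymbol\sigma\to0$ uniformly, and $Xw$ stays bounded. The component of $w$ orthogonal to the inputs $X$ is constant, so $w$ stays bounded too.

Let $\mathcal S=\mathbb R\times\operatorname{span}(x_1,\dots,x_n)$. The potential depends only on the projection of $\omega$ onto $\mathcal S$. Its Hessian in a direction $(a',w')\in\mathcal S$ is
$$2(\Sigma Xw')^\top P(\Sigma Xw')+2H\,a'^2+O(|a|+|\boldsymbol\sigma|)\,\big(a'^2+|w'|^2\big).$$
For large $\tau$, this is at least $c(a'^2+|w'|^2)$ at every neuron.

Split $\xi=\xi^\parallel+\xi^\perp$ along $\mathcal S$. The rows of $\mathsf J$ lie in $\mathcal S$, so $\xi^\perp$ is constant. The constraint $\mathbb E[\mathsf J\xi]=0$ removes the multiplier from the following identity:
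$$\frac d{d\tau}\mathbb E|\xi^\parallel|^2=-2\,\mathbb E[\xi^\top\nabla^2U\,\xi]+2\dot\Lambda\cdot\mathbb E[\mathsf J\xi].$$
For large $\tau$, the right side is therefore at most $-c\,\mathbb E|\xi^\parallel|^2$.

Writing $\xi=(\xi^a,\xi^w)$, we have
$$R_\tau(x)e=\mathbb E\big[\sigma(w\cdot x)\,\xi^a+a\,\sigma'(w\cdot x)\,x\cdot\xi^w\big].$$
The first term decays exponentially because $\xi^a$ is a component of $\xi^\parallel$. The second does so because $a$ decays exponentially and $\mathbb E|\xi|^2$ is bounded. This proves (c).

**Part (d).** Let $m=\infty$, and let $\lambda_i$ be the eigenvalues of $\bar K_\tau$. Put $c_0=4/(n\eta\varsigma^2)$. By the inequality of arithmetic and geometric means,
$$\operatorname{tr}(P^2\bar K_\tau)=\sum_i\frac{\eta^2\varsigma^4}{4\lambda_i(2-\eta\lambda_i)^2}\ \ge\ c\sum_i\frac{2-\eta\lambda_i}{\lambda_i}\ \ge\ cn\,e^{-c_0\mathcal E_\tau}.$$
By (18), the positive quantity $e^{c_0\mathcal E_\tau}$ has derivative at most a negative constant. Hence $\tau_*<\infty$.

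By C.1, some eigenvalue approaches $0$ or $2/\eta$ along a sequence $\tau\uparrow\tau_*$. In the first case, $\det\bar K_\tau\to0$ because the other eigenvalues are bounded. In the second case, $\mathcal E_\tau\le\mathcal E_0$ gives $\det\bar K_\tau\le C\det(2I-\eta\bar K_\tau)\to0$. This proves (d). ∎
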